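# When Is Outcome Adaptation Efficient? A Classification of AutoDML Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic debiased machine learning (AutoDML) estimates a linear functional of a regression function with the help of its Riesz representer. For the average treatment effect, keeping covariates that predict the outcome but not the treatment never increases the asymptotic variance. This principle supports the use of outcome-adapted rather than Riesz-adapted covariate representations, but it is known to fail for a few other parameters. We ask for which parameters it holds.

We answer the question for all AutoDML operators, with discrete or continuous treatments. The principle holds exactly when the operator is a weighted conditional expectation on a core set of treatments and obeys a maximum principle with constant 2 elsewhere. These are also exactly the operators for which every causal DAG has an optimal adjustment set. The mean under a deterministic treatment policy qualifies if the policy is idempotent, and otherwise the possible efficiency loss is unbounded. We also classify the full-support stochastic policies on a finite treatment set that are locally Lipschitz functions of the propensity score. Those that qualify are precisely the Kullback–Leibler projections onto convex sets.

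## 1. Introduction

Many causal parameters have the form $\psi(P)=\mathbb E_P[(M\gamma_P)(X)]$, where $\gamma_P$ is the regression of an outcome $Y$ on a treatment and covariates $X=(U,W)$, and $M$ is a known linear operator. AutoDML estimates all such parameters by one recipe, which combines estimates of $\gamma_P$ and of a Riesz representer $\alpha_P$ (Chernozhukov et al., 2022). The recipe can also be applied to a representation $Z=h(X)$, and the choice of $Z$ affects the asymptotic variance.

Waagepetersen et al. (2026) prove two comparison theorems for this choice. Their *deletion theorem* says that a representation preserving the conditional mean and variance of $Y$ is at least as efficient as $X$. It holds for every AutoDML operator. Their *supplementation theorem* says that $X$ is at least as efficient as a representation preserving $\alpha_P$. It is proved for operators that integrate the treatment against a fixed weight, and they show by an example with the average shift effect that some restriction is needed.

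The preference for outcome adaptation over Riesz adaptation rests on both theorems, so it depends on the operator. We determine how.

### 1.1 Novel Contributions

We study the largest factor $\Lambda$ by which the variance can grow when we retain *precision variables*, that is, covariates that carry no further information about the treatment. We call a parameter *monotone* if $\Lambda=1$.

Our first main result, Theorem 4, describes all monotone AutoDML operators and computes $\Lambda$ exactly for a larger class. Proposition 6 identifies the operators for which the supplementation theorem holds in its original form. Theorem 7 shows that monotonicity is necessary and sufficient for the existence of optimal adjustment sets in all DAGs.

Our second main result concerns parameters whose weights depend on the propensity score. Theorem 8 characterizes monotonicity through a pair of proper scoring rules. Theorem 9 deduces that a full-support policy is monotone exactly when it moves the propensity score to the nearest point of a convex set, in the Kullback–Leibler sense.

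The table collects some consequences.

| Parameter | $\Lambda$ |
|---|---|
| Mean under a deterministic policy $d$ | $1$ if $d\circ d=d$, otherwise $\infty$ |
| Effect of a fixed nontrivial policy relative to the natural treatment, such as the average shift effect | $\infty$ |
| Mean missing outcome with weight $c\ge0$ on censored units | $1$ if $c\le2$, otherwise $c^2/(4(c-1))$ |
| Mean after clipping a binary propensity score to an interval | $1$ |
| Mean after doubling the odds of treatment | $1.42\ldots$ |

### 1.2 Relations to the Literature

The benefit of precision variables for interventional means underlies the theory of optimal adjustment sets of Henckel et al. (2022) and Rotnitzky and Smucler (2020). Smucler et al. (2022) extend it to dynamic regimes, and Christgau et al. (2025) extend it to general representations. Our proof of the upper bound in Theorem 7 follows the strategy of this literature, which first adds precision variables and then deletes superfluous ones.

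For the effect on the treated, Hahn (1998) showed that the propensity score is not ancillary, and White and Lu (2011) observed that precision variables can increase the variance. The closest work to ours is Okubo (2026). For a binary treatment, he proves that no graphical rule selects an optimal adjustment set for the effect on the treated. He also proves that, among weighted average treatment effects with smooth positive propensity weights, only constant weights are monotone. Both conclusions are special cases of our classifications. In his family the answer is a single known parameter, whereas the general answer contains new monotone parameters, including threshold policies and projection policies.

Policies that depend on the natural value of treatment are studied by Díaz Muñoz and van der Laan (2012) and Haneuse and Rotnitzky (2013). Kennedy (2019) introduced incremental interventions and derived influence functions for propensity-dependent policies.

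Our proofs use several classical ideas. These are Bahadur's (1955) characterization of conditional expectations, the averaging identity studied by Moy (1954), the link between proper scoring rules and convexity (Savage, 1971), and reverse information projections (Csiszár and Matúš, 2003).

### 1.3 Organization of the Paper

Section 2 defines $\Lambda$ and reduces it to an operator inequality. Section 3 classifies AutoDML operators, and Section 4 treats propensity-dependent functionals. Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Setup

Let $U$ take values in a Borel subset $\mathcal U$ of a Euclidean space, equipped with a probability measure $\mu$. Unmarked integrals are with respect to $\mu$, and relations between functions on $\mathcal U$ hold $\mu$-almost everywhere. Let $K$ be a bounded linear operator on $L^2(\mu)$ with adjoint $K^*$.

The model $\mathcal P$ consists of all distributions of $(U,W,Y)$ with the following properties. The covariate $W$ is a random vector of any dimension, and $Y$ is bounded. Given $W=w$, the treatment has a $\mu$-density $p_w$ that is bounded above and away from zero, uniformly in $w$. All bounds may depend on $P$. With $X=(U,W)$, the formula
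$$
(M\nu)(u,w)=\big(K\nu(\cdot,w)\big)(u)
$$
defines a bounded linear operator on $L^2(P_X)$, that is, an AutoDML operator. Any AutoDML operator can serve as $K$, since we may let $U$ be its entire argument and let $W$ consist of additional covariates.

Let $\mathcal D$ be the set of positive measurable functions on $\mathcal U$ that are bounded above and away from zero. For $p\in\mathcal D$, put
$$
\|\nu\|_p^2=\int p\,\nu^2,\qquad \alpha_p=\frac{K^*p}{p}.
$$
The Riesz representer of $\psi(P)=\mathbb E_P[M\gamma_P]$ is $\alpha_P(u,w)=\alpha_{p_w}(u)$. The influence function and asymptotic variance of the AutoDML estimator are
$$
\varphi_P=M\gamma_P+\alpha_P(Y-\gamma_P)-\psi(P),\qquad V_P=\operatorname{Var}_P[M\gamma_P]+\mathbb E_P[\alpha_P^2(Y-\gamma_P)^2].
$$

**Example 1 (Fixed weights).** The operator $K\nu=\int g\nu$ covers the average treatment effect, the average policy effect and the mean missing outcome. The supplementation theorem of Waagepetersen et al. (2026) concerns operators of this form.

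**Example 2 (Treatment policies).** A policy replaces the natural treatment $u$ by a possibly random new value. It corresponds to a bounded Markov operator $T$, meaning that $T1=1$ and that $T\nu\ge0$ for $\nu\ge0$. The choice $K=T$ gives the mean under the policy, and $K=T-I$ gives its effect relative to the natural treatment. A deterministic policy has $T\nu=\nu\circ d$, where $\mu\circ d^{-1}$ has a bounded $\mu$-density. The average shift effect is $T-I$ with $d(u)=u+\delta$.

### 2.1 The Worst-case Loss

Following Waagepetersen et al. (2026), we call $Z=h(X)$ *permissible* if $M$ maps functions of $Z$ to functions of $Z$. We then define $\psi_h(P)$, $\varphi_{h,P}$ and $V_{h,P}$ by replacing $\gamma_P$ and $\alpha_P$ with their conditional expectations given $Z$, denoted $\gamma_{h,P}$ and $\alpha_{h,P}$. The representation is *Riesz-adapted* if $\alpha_{h,P}=\alpha_P$, and in that case $\psi_h(P)=\psi(P)$.

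We call $Z=(U,\tilde Z)$ *balancing* if $\tilde Z$ is a function of $W$ and $U\perp W\mid\tilde Z$. Such a representation discards only precision variables. It is permissible and Riesz-adapted for every $K$.

**Definition 1 (Worst-case loss).** We let $\Lambda(K)$ be the smallest $\lambda\ge1$ such that $V_P\le\lambda V_{h,P}$ for all $P\in\mathcal P$ and all balancing representations, and put $\Lambda(K)=\infty$ if there is no such $\lambda$. We say that $K$ is *monotone* if $\Lambda(K)=1$.

**Lemma 2.** *For $1\le\lambda<\infty$, the following are equivalent.*

*(a) $\Lambda(K)\le\lambda$.*

*(b) $\|K\nu\|_p^2\le\lambda\|\alpha_p\nu\|_p^2$ for all $p\in\mathcal D$ and all bounded $\nu$.*

*(c) For all $p\in\mathcal D$ and all bounded $f$, we have $K^*f=0$ on $\{K^*p=0\}$ and*
$$
\int_{\{K^*p\ne0\}}p\left(\frac{K^*f}{K^*p}\right)^2\le\lambda\int\frac{f^2}{p}.\tag{1}
$$

The proof shows that the worst case occurs in a randomized experiment. Let $U$ have density $p$, let $W$ be an independent uniform sign, and put
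$$
Y=W\nu(U),\qquad Z=U.\tag{2}
$$
Then $V_P=\|K\nu\|_p^2$ and $V_{h,P}=\|\alpha_p\nu\|_p^2$. Here outcome adaptation keeps $W$, while Riesz adaptation can drop it. Adding a small independent noise to $Y$ changes both variances by a small amount.

## 3. Monotone AutoDML Operators

The classification is expressed through the set of treatment values at which $K$ reads its argument.

**Definition 3 (Core and leakage).** We say that $K$ has *core* $S$ if there are $g\in L^2(\mu)$ with $S=\{g\ne0\}$ and a $\sigma$-algebra $\mathcal B$ of measurable subsets of $S$ such that, for all $\nu\in L^2(\mu)$:

- (C1) $K\nu=\mathbb E_\mu[g\nu\mid\mathcal B]$ on $S$, where the conditional expectation is taken for $\mu$ restricted to $S$;
- (C2) $K\nu\ge0$ on all of $\mathcal U$ whenever $g\nu\ge0$.

The *leakage* of $K$ is then
$$
\ell=\sup\big\{\|1_{S^c}K\nu\|_\infty:\ \nu\text{ bounded},\ g\nu\ge0,\ K\nu\le1\text{ on }S\big\}\in[0,\infty].
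$$

Applying (C2) to $\pm\nu$ shows that $K\nu$ depends only on the restriction of $\nu$ to $S$. The leakage measures how much larger $K\nu$ can be outside the core than inside it.

**Theorem 4.** *An operator $K$ is monotone if and only if it has a core and its leakage is at most $2$. Moreover, every operator with a core satisfies*
$$
\Lambda(K)=\begin{cases}1,&\ell\le2,\\[2pt] \dfrac{\ell^2}{4(\ell-1)},&2<\ell<\infty,\\[6pt] \infty,&\ell=\infty.\end{cases}
$$

For a finite treatment set, write $(K\nu)(u)=\sum_vK_{uv}\nu(v)$ and let $S$ index the nonzero columns. Then $K$ has a core exactly when two conditions hold.

1. The set $S$ splits into blocks such that, for $u,v\in S$, we have $K_{uv}=K_{vv}\ne0$ within a block and $K_{uv}=0$ across blocks.
2. For $u\notin S$ and $v\in S$, we have $K_{uv}/K_{vv}\ge0$.

The leakage is
$$
\ell=\max_{u\notin S}\ \sum_{\text{blocks }B}\ \max_{v\in B}\frac{K_{uv}}{K_{vv}}.
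$$

**Example 3 (Weighted mean missing outcome).** Let $U\in\{0,1\}$ indicate that the outcome is observed, and let $(K\nu)(u)=\{u+c(1-u)\}\nu(1)$ with $c\ge0$. The core is $\{1\}$ and $\ell=c$. Precision variables are therefore always safe exactly when a censored unit receives at most twice the weight of an uncensored one.

**Example 4 (A randomized policy).** Let $U\in\{0,1,2\}$ denote no drug, drug 1 or drug 2. Give drug 1 with probability $a\in(0,1)$ to those who would have been treated and with probability $b$ to the others. Give drug 2 to everyone who does not receive drug 1. The policy mean has core $\{1,2\}$, and it is monotone if and only if $b\le2a$ and $1-b\le2(1-a)$.

For deterministic policies, and for effects relative to the natural treatment, there are no intermediate values of $\Lambda$.

**Corollary 5.**

*(a) If $K\nu=\nu\circ d$, then $\Lambda(K)=1$ when $d\circ d=d$ almost everywhere, and $\Lambda(K)=\infty$ otherwise.*

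*(b) If $T\ne I$ is a Markov operator, then $\Lambda(T-I)=\infty$.*

Thus the mean under the threshold policy $d(u)=\max(u,c)$, with $\mu(\{c\})>0$, is monotone, while the mean under a nonzero shift is not. Subtracting $\mathbb E_P[Y]$ destroys monotonicity even for the threshold policy.

### 3.1 General Riesz-adapted Representations

The supplementation theorem gives more than an inequality. Its conclusion is the identity
$$
V_{h,P}-V_P=\operatorname{Var}_P[\varphi_{h,P}-\varphi_P].\tag{3}
$$
This singles out a smaller class of operators.

**Proposition 6.** *The following are equivalent.*

*(a) Identity (3) holds for all $P\in\mathcal P$ and all permissible Riesz-adapted representations.*

*(b) Identity (3) holds for all $P\in\mathcal P$ and all balancing representations.*

*(c) $K(\nu\,K\eta)=K\nu\cdot K\eta$ for all bounded $\nu,\eta$.*

Condition (c) is the averaging identity. It holds in Example 1 and for every idempotent deterministic policy. For deterministic policies, the dichotomy in Corollary 5(a) therefore persists when all permissible Riesz-adapted representations are allowed. Example 3 satisfies (c) only for $c\in\{0,1\}$, although it is monotone for all $c\in[0,2]$.

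### 3.2 Optimal Adjustment Sets

Consider a causal DAG in which $Y$ is a descendant of $U$. For a valid adjustment set $A$, write $V(A)$ for the variance obtained with $W=A$. Let $O$ be the adjustment set of Henckel et al. (2022). To construct it, take the nodes other than $U$ on directed paths from $U$ to $Y$, collect their parents, and remove $U$ and the path nodes themselves.

**Theorem 7.**

*(a) Let $P$ be Markov with respect to the DAG, and let $A$ be a valid adjustment set such that the law of $(U,A,Y)$ lies in $\mathcal P$. Then $O$ and $A$ define the same parameter, and*
$$
V(O)\le\Lambda(K)\,V(A)
$$
*whenever $\Lambda(K)<\infty$. No constant in $[1,\Lambda(K))$ works for all DAGs and distributions.*

*(b) If $K$ is not monotone, then in the DAG $U\to Y\leftarrow W$ each of the two valid sets $\emptyset$ and $\{W\}$ is strictly better than the other for some distribution.*

*Consequently, every DAG has an adjustment set that is optimal for all distributions if and only if $K$ has a core with leakage at most $2$.*

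## 4. Propensity-dependent Functionals

We now let $\mathcal U=\{1,\dots,J\}$ and use counting measure in place of $\mu$. The propensity score $p_W$ then lies in the relative interior $\Delta^\circ$ of the probability simplex $\Delta$. For a locally Lipschitz map $G:\Delta^\circ\to\mathbb R^J$, consider
$$
\psi(P)=\mathbb E_P\Big[\sum_vG_v(p_W)\,\gamma_P(v,W)\Big].
$$
Linear maps $G(p)=K^*p$ give the functionals of Section 3. Nonlinear maps give, for example, incremental interventions and overlap weighting.

Extend $G$ to the positive orthant by $G(cp)=cG(p)$. At each point of differentiability, define
$$
(K_p\nu)(u)=\sum_v\partial_uG_v(p)\,\nu(v).
$$
Euler's identity gives $K_p^*p=G(p)$. We consider those $P\in\mathcal P$ for which $G$ is almost surely differentiable at $p_W$. The efficient influence function is then $\varphi_P$ with $K_{p_W}$ in place of $K$, as we verify in Appendix A.3. We define $\Lambda(G)$ and monotonicity by Definition 1, restricted to these distributions, and write $\mathrm{KL}(p\|q)=\sum_vp_v\log(p_v/q_v)$.

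**Theorem 8.** *Suppose that no coordinate of $G$ vanishes anywhere on $\Delta^\circ$. Then $G$ is monotone if and only if*
$$
\Big|\sum_vp_v\log\frac{G_v(p)}{G_v(p')}\Big|\le\mathrm{KL}(p\|p')\qquad\text{for all }p,p'\in\Delta^\circ.\tag{4}
$$

Condition (4) says that both $\log p_v+\log|G_v(p)|$ and $\log p_v-\log|G_v(p)|$ are proper scoring rules. The second is minus the logarithm of the absolute Riesz representer. When $G(p)$ is a probability vector, the solutions of (4) can be listed.

**Theorem 9.** *A locally Lipschitz policy $G:\Delta^\circ\to\Delta^\circ$ is monotone if and only if there is a closed convex set $\mathcal Q\subseteq\Delta$ meeting $\Delta^\circ$ such that*
$$
G(p)=\operatorname*{argmin}_{q\in\mathcal Q}\mathrm{KL}(p\|q)\qquad\text{for all }p\in\Delta^\circ.\tag{5}
$$
*Every such set $\mathcal Q$ defines a locally Lipschitz policy $\Delta^\circ\to\Delta^\circ$ through (5).*

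A singleton $\mathcal Q$ gives a fixed randomized intervention, and $\mathcal Q=\Delta$ gives the natural treatment. Other sets describe policies that enforce convex constraints, such as a minimum probability for each treatment or a cap on the expected cost within each stratum.

**Example 5 (Binary treatments).** For $J=2$, the set $\mathcal Q$ is an interval of treatment probabilities. The monotone policies in Theorem 9 are therefore the clipping rules $\pi\mapsto\min\{\max(\pi,a),b\}$.

**Example 6 (Incremental interventions).** Multiplying the odds of treatment by $\delta\ne1$ is not a clipping rule. Appendix A.3 shows that
$$
\Lambda(G)=\Big(\beta+\sqrt{1+\beta^2}\Big)^2,\qquad\beta=\frac{|\delta-1|}{4\sqrt\delta}.
$$

**Example 7 (Weighted treatment effects).** Let $U\in\{0,1\}$ and $G(p)=\omega(p)(-1,1)$ with $\omega>0$. Condition (4) requires $\log\omega(p)-\log\omega(p')=O(|p-p'|^2)$, so $\omega$ must be constant. Dividing the parameter by $\mathbb E_P[\omega(p_W)]$ does not change $\Lambda$. Indeed, the influence function of the ratio $\tau$ is obtained by substituting $Y-\tau U$ for $Y$ and rescaling, and $\tau=0$ under (2). This recovers the characterization of Okubo (2026).

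## 5. Discussion

Whether precision variables can be retained without loss depends on the target parameter. For deterministic policies and for full-support propensity-dependent policies, they can be retained exactly when the policy is a projection in the appropriate sense. For general operators, the answer also involves the leakage and its threshold of 2. We close with three comments on scope.

- **What is compared.** As in the literature on optimal adjustment, we compare nonparametric variances for fixed representations. An estimator that exploits a known restriction $U\perp W\mid\tilde Z$ can improve on both. We do not address the error from learning a representation.
- **Worst-case distributions.** The constant $\Lambda$ is a supremum over treatment densities without a common positivity bound. For a particular density, the inequality in Lemma 2(b) is the relevant criterion. A non-monotone parameter can still benefit from outcome adaptation at a given distribution.
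- **Remaining cases.** Theorems 8 and 9 require finitely many treatments and nonvanishing weights. For operators outside Proposition 6, our positive results concern balancing representations only.

## Appendix A. Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.** Both sides of (b) are homogeneous of degree one in $p$, so we may assume $\int p=1$. The experiment (2) then shows that (a) implies (b).

For the converse, let $Z$ be balancing and put $r=\gamma_P-\gamma_{h,P}$. Since $U\perp W\mid\tilde Z$,
$$
\gamma_{h,P}(u,\tilde z)=\int\gamma_P(u,w)\,\mathrm dP(w\mid\tilde z).
$$
Hence the $L^2(\mu)$-valued variable $r(\cdot,W)$ has conditional mean zero given $\tilde Z$. The bounded operator $K$ commutes with this conditional mean, and conditional independence gives $\mathbb E_P[Mr\mid Z]=0$. Also, $M\gamma_{h,P}$ and $\alpha_P$ are functions of $Z$, and $\mathbb E_P[Y-\gamma_P\mid X]=0$. With
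$$
V_0=\operatorname{Var}_P[M\gamma_{h,P}]+\mathbb E_P[\alpha_P^2(Y-\gamma_P)^2]\ge0,
$$
we therefore have
$$
V_P=V_0+\mathbb E_P\|Kr(\cdot,W)\|_{p_W}^2,\qquad V_{h,P}=V_0+\mathbb E_P\|\alpha_{p_W}r(\cdot,W)\|_{p_W}^2.
$$
Since $\lambda\ge1$, (b) implies (a).

We next show that (b) and (c) are equivalent for each fixed $p$. Assume (b). By Cauchy–Schwarz, for bounded $f$ and $\nu$,
$$
\Big|\int\nu K^*f\Big|=\Big|\int fK\nu\Big|\le\Big(\lambda\int\frac{f^2}p\Big)^{1/2}\|\alpha_p\nu\|_p.\tag{A1}
$$
Taking $\nu=\operatorname{sign}(K^*f)1_{\{K^*p=0\}}$ gives the first part of (c). Put $\rho=K^*f/K^*p$ and $A_n=\{K^*p\ne0,\ |\rho/\alpha_p|\le n\}$. Taking $\nu=1_{A_n}\rho/\alpha_p$ gives $\int_{A_n}p\rho^2\le\lambda\int f^2/p$, and letting $n\to\infty$ gives (1).

Conversely, (c) gives $\int\nu K^*f=\int_{\{K^*p\neq0\}}p\,(\alpha_p\nu)\rho$, so (A1) follows from Cauchy–Schwarz. Taking the supremum over bounded $f$ with $\int f^2/p\le1$ yields (b). ∎

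### A.2 Proofs for Section 3

We use two preliminary observations.

First, suppose $\Lambda(K)\le\lambda$. Then (1) also holds for bounded $p\ge0$ and for $f$ with $|f|\le Cp$, where the right side is integrated over $\{p>0\}$. To see this, apply (1) to $p+\varepsilon$ and use Fatou's lemma.

Second, let $s:\mathcal U\to\{-1,1\}$ be measurable. Replacing $K$ by $\nu\mapsto K(s\nu)$ replaces $\alpha_p$ by $s\alpha_p$, so it preserves $\Lambda$. It also preserves the existence of a core and the leakage, with $sg$ in place of $g$. We call this a *sign change*.

An operator is called positive if it maps nonnegative functions to nonnegative functions.

**Lemma A.1.** *Suppose $\Lambda(K)<\infty$. Let $S=\{K^*1\ne0\}$, and let $s$ equal the sign of $K^*1$ on $S$ and $1$ elsewhere. Then:*

*(i) $K\nu=0$ whenever $\nu=0$ on $S$;*

*(ii) the operator $\nu\mapsto K(s\nu)$ is positive;*

*(iii) for every measurable $A\subseteq S$, we have $sK^*1_A>0$ on $A$.*

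**Proof.** Write $\Lambda=\Lambda(K)$. Lemma 2(c) with $p=1$ shows that $K^*f$ vanishes off $S$ for all bounded $f$, which gives (i).

For (ii), let $p\in\mathcal D$ and $p_t=1-t+tp$ for $t\in[0,1]$. Choose $c>0$ with $p_t\ge c$ for all $t$. By Lemma 2(c) with $f=1$, we have $K^*p_t\ne0$ on $S$ and $\int_S(K^*1/K^*p_t)^2\le\Lambda/c^2$. Tonelli's theorem gives
$$
\int_0^1\left(\frac{K^*1(u)}{(1-t)K^*1(u)+tK^*p(u)}\right)^2\mathrm dt<\infty
$$
for almost every $u\in S$. A zero of the denominator in $[0,1]$ would make this integral infinite, so $sK^*p>0$ on $S$. The set $\mathcal D$ is dense among the nonnegative functions in $L^2(\mu)$. Thus $sK^*$ is positive, and so is its adjoint.

For (iii), make a sign change so that $s=1$. Put $N=A\cap\{K^*1_A=0\}$. Apply Lemma 2(b) with $\nu=1_N$ and $p=1_A+\varepsilon1_{A^c}$, where $0<\varepsilon<1$. On $N$ we have $p=1$ and $\alpha_p=\varepsilon K^*1_{A^c}$, so
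$$
\varepsilon\int(K1_N)^2\le\Lambda\varepsilon^2\int_N(K^*1_{A^c})^2.
$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $K1_N=0$. Hence $\int_NK^*1=0$, and $N$ is null. ∎

**Proof of Theorem 4.** The case $K=0$ is trivial, so assume $K\ne0$.

*Step 1: a monotone operator has a core.* By Lemma A.1 and a sign change, we may assume that $K$ is positive and that $g=K^*1_S$ is strictly positive on $S$ and zero elsewhere. For bounded $f$ on $S$, extended by zero, define $\Pi f=K^*f/g$ on $S$. The operator $\Pi$ is positive and $\Pi1=1$, so it preserves upper and lower bounds.

Let $p$ be bounded above and away from zero on $S$, and zero elsewhere. The extended form of (1) gives
$$
\int_Sp\left(\frac{\Pi f}{\Pi p}\right)^2\le\int_S\frac{f^2}p.
$$
Equality holds at $f=p$. Replacing $f$ by $p+\varepsilon f$, with $\varepsilon$ of either sign, shows that the terms linear in $\varepsilon$ agree:
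$$
\int_Sp\,\frac{\Pi f}{\Pi p}=\int_Sf.
$$
Now take $p=1+\varepsilon f'$ on $S$, with $f'$ bounded, and differentiate at $\varepsilon=0$. This yields
$$
\int_Sf'\,\Pi f=\int_S\Pi f'\,\Pi f.
$$
The choice $f'=f$ shows that $\Pi$ extends to a contraction on $L^2(S)$. The identity then reads $\Pi=\Pi^*\Pi$, so $\Pi$ is an orthogonal projection.

A positive orthogonal projection on $L^2$ of a finite measure that preserves constants is a conditional expectation (Bahadur, 1955). Thus $K^*f=g\,\mathbb E_\mu[f\mid\mathcal B]$ for some $\sigma$-algebra $\mathcal B$ on $S$ and all bounded $f$ supported on $S$. Taking adjoints gives (C1). Positivity and Lemma A.1(i) give (C2).

In the remaining steps, $K$ is any operator with a core. After a sign change, $g>0$ on $S$ and $K$ is positive. Write $\bar f=\mathbb E_\mu[f|_S\mid\mathcal B]$ and $Lf=K^*(f1_{S^c})$. The operator $L$ is positive, and for bounded $f$,
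$$
K^*f=g\bar f+Lf\quad\text{on }S,\qquad K^*f=0\quad\text{off }S.\tag{A2}
$$
We also use that, for $k\ge2$,
$$
\max_{t\ge0}\frac{1+kt}{(1+t)^2}=\frac{k^2}{4(k-1)},\quad\text{attained at }t=1-\frac2k.\tag{A3}
$$

*Step 2: the upper bound.* Suppose $\ell<\infty$ and let $k=\max(\ell,2)$. Fix $p\in\mathcal D$ and a bounded $f$, and put $e=f^2/p$. On $S$, define $a=g\bar p>0$ and $t=Lp/a\ge0$.

The Cauchy–Schwarz inequality for positive operators gives $(\bar f)^2\le\bar p\,\bar e$ and $(Lf)^2\le Lp\,Le$. Hence, on $S$,
$$
\left(\frac{K^*f}{K^*p}\right)^2\le\frac{\big(\sqrt{\bar e/\bar p}+\sqrt{t\,Le/a}\big)^2}{(1+t)^2}\le\frac{1+kt}{(1+t)^2}\left(\frac{\bar e}{\bar p}+\frac{Le}{ka}\right).\tag{A4}
$$
We have $\int_Sp\,\bar e/\bar p=\int_Se$. For the other term, let $\nu_n=(p/a)1_{\{g\ge1/n\}}$. This function is bounded and nonnegative, and $K\nu_n\le1$ on $S$ by (C1). Thus $K\nu_n\le k$ off $S$. By monotone convergence,
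$$
\int_S\frac pa\,Le=\lim_n\int_{S^c}e\,K\nu_n\le k\int_{S^c}e.
$$
Multiply (A4) by $p$, bound the first factor by (A3), and integrate. This gives (1) with $\lambda=k^2/(4(k-1))$. Since $K^*p>0$ on $S$, the other part of Lemma 2(c) follows from (A2). In particular, $\Lambda(K)=1$ when $\ell\le2$.

*Step 3: the lower bound.* Suppose $2<k<\ell$ and $\Lambda(K)<\infty$. By the definition of $\ell$, there are a bounded $\nu\ge0$ supported on $S$ with $\overline{g\nu}\le1$ and a non-null set $A\subseteq S^c$ on which $K\nu\ge k$. On $S$, define
$$
c=\frac{L1_A}g,\qquad\beta=\overline{cg\nu},\qquad\theta=\overline{1_{\{c\ge\beta\}}}.
$$
Then $b:=\int_S\beta=\int_AK\nu$ is finite and satisfies $b\ge k\mu(A)>0$.

We claim that $\theta>0$ on $\{\beta>0\}$. On the $\mathcal B$-measurable set $N=\{\theta=0,\beta>0\}$ we have $c<\beta$, while
$$
\int_N(\beta-c)g\nu=\int_N\beta\,(\overline{g\nu}-1)\le0.
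$$
Thus $g\nu=0$ on $N$. This forces $\beta=0$ on $N$, so $N$ is null.

Let $B_n=\{0<\beta\le n\theta\}\in\mathcal B$ and $b_n=\int_{B_n}\beta$. By the claim, $b_n\to b$. For a number $t>0$, put
$$
p=\frac\beta\theta\,1_{B_n\cap\{c\ge\beta\}}+t1_A,\qquad f=p1_S+kt1_A.
$$
These functions are bounded, and $\bar p=\beta1_{B_n}$. By (A2), on $B_n\cap\{c\ge\beta\}$,
$$
\frac{K^*f}{K^*p}=\frac{\beta+ktc}{\beta+tc}\ge\frac{1+kt}{1+t}.
$$
The extended form of (1) now gives
$$
b_n\left(\frac{1+kt}{1+t}\right)^2\le\Lambda(K)\big(b_n+k^2t\mu(A)\big)\le\Lambda(K)\,b\,(1+kt).
$$
Let $n\to\infty$ and use (A3) to obtain $\Lambda(K)\ge k^2/(4(k-1))$. Letting $k\uparrow\ell$ completes the formula for $\Lambda(K)$, including the case $\ell=\infty$. The formula exceeds $1$ exactly when $\ell>2$, so together with Step 1 it proves the classification. ∎

**Proof of Corollary 5.** (a) Suppose $d\circ d=d$, and let $S=\{u:d(u)=u\}$. Then $d(u)\in S$ for almost every $u$. Conditions (C1) and (C2) hold with $g=1_S$ and with $\mathcal B$ the Borel $\sigma$-algebra on $S$, and $\ell\le1$. Theorem 4 gives $\Lambda(K)=1$.

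Otherwise, a countable family of balls separates points, so there is a ball $F$ with
$$
\mu\{u:d(u)\in F,\ d(d(u))\notin F\}>0.
$$
Since $K^*1$ is the density of $\mu\circ d^{-1}$, the set $A=F\cap d^{-1}(F^c)\cap\{K^*1>0\}$ is non-null. However, $\int_AK^*1_A=\mu(A\cap d^{-1}A)=0$. By Lemma A.1(iii), $\Lambda(K)=\infty$.

(b) Suppose that $K=T-I\ne0$ has $\Lambda(K)<\infty$. By Lemma A.1(i), $K^*1$ is not identically zero. Since $\int K^*1=\int K1=0$, the set $A=\{K^*1>0\}$ is non-null. Lemma A.1(iii) gives the contradiction
$$
0<\int_AK^*1_A=\int_A(T1_A-1)\le0.\qquad∎
$$

**Proof of Proposition 6.** Clearly (a) implies (b).

Assume (b). Then $K$ is monotone and has a core $S$. In the experiment (2), identity (3) reads
$$
\|\alpha_p\nu\|_p^2-\|K\nu\|_p^2=\|\alpha_p\nu-K\nu\|_p^2.
$$
Expanding the square gives $\int p(K\nu)^2=\int(K^*p)\,\nu K\nu=\int p\,K(\nu K\nu)$. As $p\in\mathcal D$ is arbitrary,
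$$
(K\nu)^2=K(\nu K\nu)\quad\text{for all bounded }\nu.\tag{A5}
$$
In particular, a bounded $\zeta$ with $K\zeta=0$ on $S$ has $K\zeta=0$ everywhere, because $\zeta K\zeta$ vanishes on $S$.

For bounded $\nu$ and $\eta$, let $B_n=S\cap\{|K\nu|+|K\eta|\le n\}\in\mathcal B$ and $\zeta_n=1_{B_n}(\nu K\eta-\eta K\nu)$. By (C1), $K\zeta_n=0$ on $S$, and hence everywhere. Passing to the limit in $L^2(\mu)$ gives $K(\nu K\eta)=K(\eta K\nu)$. Polarizing (A5) now yields (c).

Assume (c), and let $Z$ be permissible and Riesz-adapted. With $r=\gamma_P-\gamma_{h,P}$, the difference $\varphi_{h,P}-\varphi_P=\alpha_Pr-Mr$ is a mean-zero function of $X$. Its covariance with $\varphi_P$ is therefore
$$
\mathbb E_P[(\alpha_Pr-Mr)M\gamma_P]=\mathbb E_P[M(r\,M\gamma_P)-Mr\,M\gamma_P]=0.
$$
This is equivalent to (3). ∎

**Proof of Theorem 7.** We use two known results.

First, $O$ is valid, and every valid set $A$ satisfies the d-separations
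$$
U\perp O\setminus A\mid A,\qquad Y\perp A\setminus O\mid O\cup\{U\}.
$$
These are established by Henckel et al. (2022) in the proof of their optimality theorem; see also Rotnitzky and Smucler (2020).

Second, the deletion theorem of Waagepetersen et al. (2026, Section 3) gives $\psi_h(P)=\psi(P)$ and $V_{h,P}\le V_P$ for any permissible $Z$ that preserves the conditional mean and variance of $Y$.

(a) By the first d-separation, the density of $U$ given $A\cup O$ equals its density given $A$. Its density given $O$ is a conditional average of this one, so all three laws lie in $\mathcal P$. With $W=A\cup O$, the representation $(U,A)$ is balancing, and $(U,O)$ satisfies the conditions of the deletion theorem. Thus the parameters agree, and
$$
V(O)\le V(A\cup O)\le\Lambda(K)V(A).
$$
The experiments (2) are Markov with respect to $U\to Y\leftarrow W$, where $O=\{W\}$. By Lemma 2, they rule out every constant in $[1,\Lambda(K))$.

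(b) The same experiments give a distribution with $V(\emptyset)<V(\{W\})$.

For the reverse inequality, suppose first that $K^*1_{B^c}=0$ on $B$ for every measurable $B$. Then $K^*1_B=1_BK^*1$ for every $B$, so $K^*f=fK^*1$ for all bounded $f$. This gives $K\nu=\alpha_p\nu$ for all bounded $\nu$, and $K$ would be monotone.

Hence some $B$ has $\int_B(K^*1_{B^c})^2>0$. Take $\nu=1_B$ and $p=\varepsilon1_B+1_{B^c}$. As $\varepsilon\to0$, the quantity $\|K\nu\|_p^2$ stays bounded, while $\|\alpha_p\nu\|_p^2=\varepsilon^{-1}\int_B(K^*p)^2\to\infty$. After normalizing $p$, the experiment (2) has $V(\{W\})<V(\emptyset)$ for small $\varepsilon$. ∎

### A.3 Proofs for Section 4

We first verify the influence function. Let $\mathrm dP_\varepsilon=(1+\varepsilon\xi)\,\mathrm dP$ with $\xi$ bounded and mean zero, and put $p^\varepsilon_v=\mathbb E_P[1_{\{U=v\}}(1+\varepsilon\xi)\mid W]$. By homogeneity,
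$$
\psi(P_\varepsilon)=\mathbb E_P\Big[\sum_vG_v(p^\varepsilon)\gamma_{P_\varepsilon}(v,W)\Big].
$$
For small $\varepsilon$, the vector $p^\varepsilon$ stays in a compact subset of the positive orthant, on which $G$ is Lipschitz. Dominated convergence shows that the derivative at zero is
$$
\mathbb E_P\Big[\xi\Big\{\sum_v\partial_UG_v(p_W)\gamma_P(v,W)+\frac{G_U(p_W)}{p_W(U)}(Y-\gamma_P)\Big\}\Big],
$$
as claimed.

For a balancing representation, $K_{p_W}$ is a function of $\tilde Z$. The proof of Lemma 2 therefore applies with $K_p$ in place of $K$ and with $p$ ranging over the differentiability points of $G$.

Below, products, ratios and logarithms of vectors are coordinatewise, and a dot denotes the inner product. A vector is *tangent* if its coordinates sum to zero.

**Proof of Theorem 8.** Let $a=\log|G|$. At a differentiability point $p\in\Delta^\circ$, its derivative in direction $f$ is $\dot a(f)=K_p^*f/G(p)$. By Lemma 2(c), $G$ is monotone exactly when
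$$
\sum_vp_v\dot a_v(f)^2\le\sum_vf_v^2/p_v
$$
for all such $p$ and all $f\in\mathbb R^J$.

Write $f=cp+f_0$ with $f_0$ tangent. Since $\dot a(p)=1$, the terms in $c^2$ cancel, and the term linear in $c$ must vanish. Monotonicity is thus equivalent to requiring, at all differentiability points and for all tangent $f$,
$$
p\cdot\dot a(f)=0,\tag{A6}
$$
$$
\sum_vp_v\dot a_v(f)^2\le\sum_vf_v^2/p_v.\tag{A7}
$$

On $\Delta^\circ$, define $\sigma^\pm(p)=\log p\pm a(p)$ and $F^\pm(p)=p\cdot\sigma^\pm(p)$. Each $G_v$ has constant sign, so (4) is equivalent to
$$
F^\pm(p)\ge p\cdot\sigma^\pm(p')\quad\text{for both signs and all }p,p'.\tag{A8}
$$

Suppose that (A6) holds. By Rademacher's theorem, the locally Lipschitz function $F^\pm$ has derivative $f\cdot\sigma^\pm(p)$ in tangent directions at almost every $p$. As $\sigma^\pm$ is locally Lipschitz, $F^\pm$ is continuously differentiable with this derivative everywhere. At each differentiability point of $G$, it is twice differentiable, with second derivative
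$$
\sum_vf_v^2/p_v\ \pm\ f\cdot\dot a(f)\tag{A9}
$$
in direction $f$.

If $G$ is monotone, then (A9) is nonnegative by (A7) and Cauchy–Schwarz. A function with locally Lipschitz gradient and almost everywhere positive semidefinite Hessian is convex, as mollification shows. The tangent inequality for $F^\pm$ at $p'$ is exactly (A8).

Conversely, assume (4). Since $\mathrm{KL}(p\|p+tf)=O(t^2)$ for tangent $f$, we obtain (A6). By (A8), both $F^\pm$ are suprema of linear functions, so they are convex and (A9) is nonnegative.

The bilinear form $(f,f')\mapsto f'\cdot\dot a(f)$ on tangent vectors is the second derivative of $(F^+-F^-)/2$, so it is symmetric. By (A9), its quadratic form is bounded in absolute value by $\sum_vf_v^2/p_v$. Consequently,
$$
|f'\cdot\dot a(f)|^2\le\Big(\sum_vf_v^2/p_v\Big)\Big(\sum_vf_v'^2/p_v\Big).
$$
The vector $f'=p\,\dot a(f)$ is tangent by (A6), and this choice gives (A7). ∎

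**Proof of Theorem 9.**

*Step 1: projections are monotone.* Let $G$ be given by (5), and fix $q^0\in\mathcal Q\cap\Delta^\circ$. The minimizer exists by compactness and lower semicontinuity. It satisfies
$$
p_v\log G_v(p)\ge p\cdot\log G(p)\ge\log\min_uq_u^0,
$$
so it lies in $\Delta^\circ$ and is locally bounded away from zero. It is unique by strict convexity. The first-order condition for optimality is
$$
\sum_vp_vq_v/G_v(p)\le1\qquad\text{for all }q\in\mathcal Q.\tag{A10}
$$
Write $G=G(p)$ and $G'=G(p')$. Adding (A10) for the pairs $(p,G')$ and $(p',G)$ and rearranging gives
$$
\sum_v\frac{p_v(G_v'-G_v)^2}{G_vG_v'}\le\sum_v\frac{(p_v'-p_v)(G_v'-G_v)}{G_v'}.
$$
With the local lower bound, this proves the local Lipschitz property.

By optimality, $p\cdot\log(G/G')\ge0$. By Jensen's inequality and (A10),
$$
p\cdot\log\frac G{G'}-\mathrm{KL}(p\|p')=\sum_vp_v\log\frac{G_vp_v'}{G_v'p_v}\le\log\sum_v\frac{G_vp_v'}{G_v'}\le0.
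$$
Thus (4) holds, and $G$ is monotone.

*Step 2: a monotone policy is constant on the segment from $p$ to $G(p)$.* We use the classical argument for straight characteristics of a Hamilton–Jacobi equation. On the positive orthant, define
$$
Q(x)=\frac{G(x)}{\sum_vx_v}\in\Delta^\circ,\qquad H(x)=x\cdot\log Q(x).
$$
The map $Q$ is constant along rays. Together with (A6), this gives $\nabla H=\log Q$ almost everywhere. Since $H$ is locally Lipschitz and $Q$ is continuous, the same holds everywhere.

Fix $p\in\Delta^\circ$ and solve $x'(t)=Q(x(t))$ with $x(0)=p$. The solution exists for all $t\ge0$, because its coordinates increase at speed at most one. For $t>0$, let $\bar q=(x(t)-p)/t$, which is the time average of $Q(x(s))$ over $[0,t]$. Integrating $\nabla H$ along the trajectory and using Jensen's inequality gives
$$
H(x(t))-H(p)=\int_0^tQ(x(s))\cdot\log Q(x(s))\,\mathrm ds\ \ge\ t\,\bar q\cdot\log\bar q.
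$$
Integrating along the chord and using $\mathrm{KL}\ge0$ gives
$$
H(x(t))-H(p)=\int_0^t\bar q\cdot\log Q(p+s\bar q)\,\mathrm ds\ \le\ t\,\bar q\cdot\log\bar q.
$$
Jensen's inequality is therefore an equality. As $q\mapsto q\cdot\log q$ is strictly convex, $Q(x(s))$ is constant in $s$. Hence $Q(p+tG(p))=G(p)$ for all $t\ge0$. Normalizing, and using continuity at the endpoint, we obtain
$$
G\big((1-\tau)G(p)+\tau p\big)=G(p),\qquad0\le\tau\le1.\tag{A11}
$$

*Step 3: a monotone policy is a projection.* Let $\mathcal Q_0\subseteq\Delta^\circ$ be the set of fixed points of $G$. By (A11), it contains every $G(p)$. It is the zero set of the nonnegative convex function $F^-(p)=\mathrm{KL}(p\|G(p))$, so it is convex.

Let $q\in\mathcal Q_0$. Apply (A8) with the minus sign to $q$ and $p'=(1-\tau)G(p)+\tau p$. By (A11),
$$
0\ge\sum_vq_v\log\Big(1-\tau+\tau\frac{p_v}{G_v(p)}\Big).
$$
Dividing by $\tau$ and letting $\tau\downarrow0$ gives (A10) for $q\in\mathcal Q_0$, and hence for $q$ in its closure $\mathcal Q$. Finally, Jensen's inequality gives
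$$
\mathrm{KL}(p\|G(p))-\mathrm{KL}(p\|q)=\sum_vp_v\log\frac{q_v}{G_v(p)}\le0
$$
for all $q\in\mathcal Q$. This proves (5). ∎

**Calculation for Example 6.** Let $U\in\{0,1\}$ have treatment probability $\pi$, and let $q=\delta\pi/(\delta\pi+1-\pi)$ be the probability under the policy. By Lemma 2(c), $\Lambda(G)$ is the supremum over $\pi$ of the squared norm of the map $\phi\mapsto\dot a(p\phi)$ on $L^2(p)$.

The functions $1$ and $e(u)=(u-\pi)/\sqrt{\pi(1-\pi)}$ form an orthonormal basis. The map fixes $1$. Since the log odds of $q$ and $\pi$ differ by a constant, it sends $e$ to $(u-q)/\sqrt{\pi(1-\pi)}=e-b$, where
$$
b=\frac{(\delta-1)\sqrt{\pi(1-\pi)}}{\delta\pi+1-\pi}.
$$
This shear has norm $|b|/2+\sqrt{1+b^2/4}$. The largest value of $|b|$ is $|\delta-1|/(2\sqrt\delta)$, attained at $\pi=1/(1+\delta)$, which gives the stated formula. ∎
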